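# Generic divergence of moment collocation for uniformly ensemble controllable systems, and limits of regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment collocation computes an input for a family of linear systems by steering finitely many members exactly, with least energy. It is known to converge for exactly reachable targets. We show that it never converges for all continuous targets. For every uniformly ensemble controllable pair on a compact interval, and every sequence of sample sets chosen independently of the target, uniform convergence fails for a generic target. If the system matrix is real-analytic, the horizon is fixed and the samples become dense, the error for a generic target is unbounded at almost every parameter. For $C^3$ system matrices whose eigenvalues are simple at all but finitely many parameters, Tikhonov regularization fails for every target-independent choice of weights, and the truncated singular value decomposition fails for every such choice of truncation levels. By contrast, an averaging method with a dead zone reaches every continuous target to any prescribed accuracy.

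## 1. Introduction

Ensemble control asks for one input that steers a whole family of systems close to a family of targets. For linear systems depending on a parameter there are many criteria for the existence of such inputs, cf. [3, 11]. Polynomial constructions are available under structural assumptions [18].

The methods that apply to arbitrary linear families are mostly of least-squares type. They include the singular value decomposition [10, 22], quadratic penalties [16] and iterated projections [12]. Schönlein [17] samples finitely many parameters, called moments, and takes the input of least energy that steers the sampled systems exactly. He asks whether suitable moments make this input work for a given continuous target. He proves convergence for exactly reachable targets, and gives consensus flows that compute the input.

Exactly reachable targets are dense, but they form a meagre set, and finding one near a given target is the original problem. Large errors at unsampled parameters have been reported, cf. [13]. This paper shows that no target-independent choice of moments removes them, and that for a large class of systems regularization does not either. We prove the following for uniformly ensemble controllable pairs $(A,B)$.

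* Moment collocation fails for a generic target, for all continuous $(A,B)$ and all moments and horizons chosen independently of the target. For real-analytic $A$, a fixed horizon and moments becoming dense, its error is generically unbounded almost everywhere (Theorem 3.1).
* Under a spectral assumption (H), Tikhonov regularization fails generically for every sequence of sampling measures. Gradient flows that converge for reachable targets have unbounded transients. If in addition $A$ is $C^1$, the truncated singular value decomposition fails generically for every sequence of truncation levels (Theorem 4.1).
* A dead zone in the averaging flow of [17] gives any prescribed accuracy, for all pairs and all continuous targets (Theorem 4.2).

The models for the first result are the theorems of Faber [6] and of Erdős and Vértesi [5] on polynomial interpolation; see [19] for barycentric versions. Such divergence is not a general feature of minimum-norm interpolation, since certain Sobolev kernels give convergence for all continuous functions [4]. In our setting the kernel is matrix-valued and merely continuous, and the eigenvalues may be complex, multiple and nowhere differentiable. The obstruction comes from the Lyapunov equation for the Gramian, whose right-hand side has rank at most twice the number of inputs. For collocation we combine this with estimates for the Cauchy transform. For regularized methods, which do not interpolate, we combine it with trace class scattering theory.

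Section 2 fixes the notation. Section 3 treats moment collocation, and Section 4 treats regularization and consensus methods.

## 2. Problem statement and preliminaries

Let $\mathbf P\subset\mathbb R$ be a compact interval. All intervals are assumed to have nonempty interior. For continuous real matrices $(A,B)\in C_{n,n}(\mathbf P)\times C_{n,m}(\mathbf P)$ we consider
$$\partial_t x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0 .$$
The reachability operator is
$$\mathcal R:L^2_m([0,T])\to C_n(\mathbf P),\qquad \mathcal Ru(\theta)=\mathcal R_\theta u=\int_0^Te^{A(\theta)(T-s)}B(\theta)u(s)\,ds .$$
**Throughout, $(A,B)$ is uniformly ensemble controllable.** That is, $\operatorname{Im}\mathcal R$ is dense in $C_n(\mathbf P)$ for one, and then for every, $T>0$, cf. [3].

The kernel $Q(\theta,\eta)=\mathcal R_\theta\mathcal R_\eta^*=\int_0^Te^{A(\theta)s}B(\theta)B(\eta)^{\mathsf T}e^{A(\eta)^{\mathsf T}s}ds$ satisfies
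$$A(\theta)Q(\theta,\eta)+Q(\theta,\eta)A(\eta)^{\mathsf T}=e^{A(\theta)T}B(\theta)B(\eta)^{\mathsf T}e^{A(\eta)^{\mathsf T}T}-B(\theta)B(\eta)^{\mathsf T}.\tag{1}$$

A linear method produces terminal states $S_kf$, $k\in\mathbb N$, from a target $f$, and we ask whether $S_kf\to f$. A property holds for *generic* $f$ if it holds outside a meagre subset of $C_n(\mathbf P)$. We will use the following consequence of the Banach–Steinhaus theorem.

**(BS)** If $S_kf\to f$ uniformly on an interval $J$ for a nonmeagre set of $f$, then the operators $S_k:C_n(\mathbf P)\to C_n(J)$ are uniformly bounded and convergence holds for all $f$.

Real operators are extended complex-linearly, and matrix functions are identified with multiplication operators. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 2.1.** *Every subinterval of $\mathbf P$ contains a compact interval $J$ with continuous functions $\lambda:J\to\mathbb C$, $V:J\to\mathbb C^{n\times d}$, $\tilde V:J\to\mathbb C^{d\times n}$, $1\le d\le n$, and a constant nilpotent matrix $M$ such that*
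$$\tilde VV=I,\qquad AV=V(\lambda I+M),\qquad \tilde VA=(\lambda I+M)\tilde V .$$
*The function $\lambda$ is constant on no subinterval. If $A(\theta)$ has an eigenvalue in an open set $U$ throughout the given subinterval, we can arrange $\lambda(J)\subset U$.*

*Proof.* The number of distinct eigenvalues is lower semicontinuous, so it is constant on a smaller interval. There the distinct eigenvalues and their spectral projections are locally continuous. Choose one eigenvalue $\lambda$, in $U$ if required, with projection $\mathsf E$. On a smaller interval the ranks of all powers of $(A-\lambda)\mathsf E$ are constant.

Near any point $\theta_0$ of this interval take a continuous basis matrix $V_0$ of $\operatorname{Im}\mathsf E$, and put $\tilde V_0=(V_0^*V_0)^{-1}V_0^*\mathsf E$. The nilpotent matrices $M(\theta)=\tilde V_0AV_0-\lambda I$ are all similar to $M=M(\theta_0)$. Hence the solution space of $M(\theta)Y=YM$ has constant dimension and depends continuously on $\theta$. It has a continuous section with $Y(\theta_0)=I$. Near $\theta_0$ put $V=V_0Y$ and $\tilde V=Y^{-1}\tilde V_0$.

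Density of $\operatorname{Im}\mathcal R$ makes every finite parallel connection of distinct members controllable. By the Hautus test, no number is an eigenvalue at $m+1$ different parameters. Thus $\lambda$ is constant on no subinterval. $\square$

## 3. Moment collocation

Let $\Theta=\{\theta_1,\dots,\theta_N\}\subset\mathbf P$ and $\Delta(\Theta)=\max_{\theta\in\mathbf P}\operatorname{dist}(\theta,\Theta)$. The collocation input $u_\Theta$ is the input of least norm with $\mathcal Ru=f$ on $\Theta$. Its terminal state is
$$Sf=\sum_j\ell_jf(\theta_j),\qquad(\ell_1,\dots,\ell_N)=\big(Q(\cdot,\theta_1),\dots,Q(\cdot,\theta_N)\big)\big[(Q(\theta_i,\theta_j))_{i,j}\big]^{-1}.$$
The consensus flows in [17] stay in $\sum_j\operatorname{Im}\mathcal R_{\theta_j}^*$, so their limit is also $u_\Theta$.

If $T$ is fixed and $f=\mathcal Ru$, then $Sf\to f$ uniformly as $\Delta(\Theta)\to0$, cf. [17, Theorem 3.1(a)]. Indeed, $\|u_\Theta\|\le\|u\|$, so the errors $\mathcal R(u_\Theta-u)$ are equicontinuous, and they vanish on $\Theta$.

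We first pass to a scalar operator. Fix $J,\lambda,V,\tilde V$ as in Lemma 2.1. From now on $j$ runs over the moments in $J$. Put
$$\lambda_j=\lambda(\theta_j),\qquad s_j(\theta)=\tfrac1d\operatorname{tr}\big(\tilde V(\theta)\ell_j(\theta)V(\theta_j)\big),\qquad s\varphi=\sum_js_j\,\varphi(\theta_j).$$
Let $C_0(J)$ denote the continuous complex functions on $J$ that vanish at the endpoints, extended by zero. With $S$ acting columnwise,
$$s\varphi=\tfrac1d\operatorname{tr}\big(\tilde V\,S(\varphi V)\big)\quad\text{on }J,\qquad\varphi\in C_0(J).\tag{2}$$
Convergence and boundedness properties of $S$ therefore pass to $s$.

**Lemma 3.1.** *The vectors $c(\theta)=\big((\lambda(\theta)-\lambda_j)s_j(\theta)\big)_j$, $\theta\in J$, span a space $\mathcal E$ of dimension at most $r:=2mn$.*

*Proof.* We have $SA(I-S)=0$, because $(I-S)f$ vanishes on $\Theta$. By (1), $A\operatorname{Im}S$ lies in the sum of $\operatorname{Im}S$ and the span of the columns of $B$ and $e^{AT}B$. Hence $AS-SA=(I-S)AS$ has rank at most $2m$. So there are $\alpha(\theta)\in\mathbb R^{n\times2m}$ and $\beta_j\in\mathbb R^{2m\times n}$ with
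$$A(\theta)\ell_j(\theta)-\ell_j(\theta)A(\theta_j)=\alpha(\theta)\beta_j .$$
Multiply by $\tilde V(\theta)$ on the left and $V(\theta_j)$ on the right, and take the trace. The terms containing $M$ cancel, which gives $c_j(\theta)=\frac1d\operatorname{tr}(\tilde V(\theta)\alpha(\theta)\beta_jV(\theta_j))$. This is linear in the $d\times 2m$ matrix $\tilde V(\theta)\alpha(\theta)$. $\square$

The next lemma shows that such an operator cannot be local. Let $L=2^\kappa$ and $\delta,D>0$. Consider points $z_1,\dots,z_L\in\mathbb C$ and nonnegative functions $\varphi_1,\dots,\varphi_L\in C_0(J)$ with
$$|z_p-z_q|\le\delta|p-q|,\qquad\sum_p\varphi_p\le1,\qquad|\lambda-z_p|\le\delta\ \text{ where }\varphi_p\ne0 .\tag{3}$$
We call $\theta$ *$p$-regular* if $\varphi_p(\theta)=1$, $|s\varphi_p(\theta)-1|\le\frac12$, and the point $w=\lambda(\theta)$ differs from all $\lambda_j$ and satisfies
$$\Big|\sum_j\frac{c_j\varphi_p(\theta_j)}{w-\lambda_j}\Big|\le\frac D\delta\sum_j|c_j|\varphi_p(\theta_j)\qquad\text{for all }c\in\mathcal E.\tag{4}$$
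Put $\Lambda_p(\theta)=\sum_{q\ne p}\sum_j|s_j(\theta)|\varphi_q(\theta_j)$.

**Lemma 3.2.** *If $\beta L$ indices $p$ admit a $p$-regular point $\eta_p$ with $\Lambda_p(\eta_p)\le K$, then $\beta\kappa\le r(6+8DK)$.*

*Proof.* For $p,q$ among these indices define
$$\Gamma_{pq}=\sum_j\frac{c_j(\eta_p)\varphi_q(\theta_j)}{\lambda(\eta_q)-\lambda_j}.$$
This matrix has rank at most $r$, and $\Gamma_{pp}=s\varphi_p(\eta_p)$ has modulus in $[\frac12,\frac32]$. If $\varphi_q(\theta_j)\neq0$, then $|\lambda(\eta_p)-\lambda_j|\le2\delta(1+|p-q|)$. Hence (4) gives
$$\sum_{p,q}\frac{|\Gamma_{pq}|}{1+|p-q|}\le\beta L\big(\tfrac32+2DK\big).\tag{5}$$

For a lower bound we use the rank inequality of Fan and Hoffman [7]. Consider a principal submatrix of size $l$ with absolute row sums $\rho_p$. Rescale its rows to have absolute sum one and a positive diagonal entry. All eigenvalues then lie in the closed unit disc, so the trace is at most $r$. Thus $\sum1/\rho_p\le2r$, and $\sum\rho_p\ge l^2/(2r)$ by the Cauchy–Schwarz inequality.

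For $i=1,\dots,\kappa$ split $\{1,\dots,L\}$ into $L2^{-i}$ consecutive blocks of length $2^i$. The last estimate, applied in each block, and Cauchy–Schwarz give
$$2^{-i}\sum_{p,q\text{ in the same block}}|\Gamma_{pq}|\ge\frac{\beta^2L}{2r}.$$
Sum over $i$. A pair $(p,q)$ occurs only if $2^i\ge1+|p-q|$, so its total weight is at most $2/(1+|p-q|)$. Comparison with (5) proves the claim. $\square$

To find regular points we use the Cauchy transform. A finite nonatomic measure $\omega$ on $\mathbb C$ has *weak type $C$* if
$$\omega\Big\{w:\Big|\sum_j\frac{b_j}{w-w_j}\Big|>\tau\Big\}\le\frac C\tau\sum_j|b_j|$$
for all finite families $b_j,w_j\in\mathbb C$ and all $\tau>0$. A measure of linear growth whose Cauchy transform is $L^2$-bounded has weak type, with a constant depending only on these two bounds [20, Chapter 2]. We need two consequences.

* **(W1)** There is an absolute constant $C_0$ such that every nondegenerate continuum $\mathcal K\subset\mathbb C$ carries a probability measure of weak type $C_0/\operatorname{diam}\mathcal K$. Indeed, the analytic capacity of $\mathcal K$ is at least $\frac14\operatorname{diam}\mathcal K$. By Tolsa's theorem [20, Chapters 4 and 6], $\mathcal K$ carries a measure of comparable mass whose growth constant and $L^2$-bound are at most one.
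* **(W2)** Arc length on a compact Lipschitz graph has weak type, by the $L^2$-bound of [2].

Recall that every finite-dimensional normed space has an *Auerbach basis*, that is, a basis of unit vectors whose coefficient functionals have norm one. Take such a basis of $\{(c_j\varphi_p(\theta_j))_j:c\in\mathcal E\}\subset\ell^1$. If $\omega$ has weak type $C$, apply the weak type inequality to each basis vector with $\tau=D/(r\delta)$. This yields, for each $p$,
$$\omega\{w:\text{(4) fails}\}\le r^2C\delta/D .\tag{6}$$

**Theorem 3.1.** *Let $(A,B)$ be uniformly ensemble controllable, let $\Theta_k\subset\mathbf P$ be arbitrary finite sets, and let $S_k$ be the collocation operators.*

*(a) For every interval $J_0\subset\mathbf P$, the targets with $S_kf\to f$ uniformly on $J_0$ form a meagre set. Here the horizon may depend on $k$.*

*(b) Let $T$ be fixed and $\Delta(\Theta_k)\to0$. Then for generic $f$,*
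$$\sup_k\|S_kf(\theta)-f(\theta)\|=\infty\tag{7}$$
*for all $\theta$ in a dense $G_\delta$-subset of $\mathbf P$.*

*(c) If, in addition to the assumptions of (b), $A$ is real-analytic on $\mathbf P$, then for generic $f$ the relation (7) holds for almost every $\theta$.*

*Proof.* (a): Otherwise, by (BS), the $S_k$ are uniformly bounded on $J_0$ and converge there for all $f$. Choose $J=[a,b]\subset J_0$ as in Lemma 2.1 with $\lambda(a)\ne\lambda(b)$. The scalar operators $s^k$ then satisfy $\sum_j|s^k_j|\le K$ on $J$ for a constant $K$. By (2), $s^k\varphi\to\varphi$ uniformly for every $\varphi\in C_0(J)$.

Fix $\kappa$, and put $\delta=|\lambda(b)-\lambda(a)|/(L+1)$ and $t_0=a$. Define recursively
$$z_p=\lambda(t_p),\qquad t_{p+1}=\max\{\theta\in J:|\lambda(\theta)-z_p|\le\delta\}.$$
By induction, $t_0<\dots<t_L<b$, consecutive points $z_p$ have distance exactly $\delta$, and $z_0,\dots,z_L,\lambda(b)$ have mutual distances at least $\delta$. Hence the functions
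$$\varphi_p=\min\{1,(2-4|\lambda-z_p|/\delta)_+\},\qquad p=1,\dots,L,$$
belong to $C_0(J)$ and satisfy (3).

The set $\lambda(\{\varphi_p=1\})$ contains a continuum of diameter at least $\delta/4$. With $D=8C_0r^2$, (W1) and (6) show that (4) holds on a part of this continuum of measure at least $\frac12$. So for large $k$ every $p$ has a $p$-regular point. Lemma 3.2 gives $\kappa\le r(6+8DK)$, which is false for large $\kappa$.

(b): Let $\Lambda^k(\theta)$ be the norm of $f\mapsto S_kf(\theta)$. Suppose $\sup_k\Lambda^k$ is finite on an interval. By Baire's theorem it is bounded on a smaller interval. Convergence for $f\in\operatorname{Im}\mathcal R$ then extends there to all $f$, contrary to (a).

Hence $\sup_k\Lambda^k=\infty$ on a countable dense set. For generic $f$, the Banach–Steinhaus theorem gives (7) on all of this set. For every $f$, the parameters satisfying (7) form a $G_\delta$-set.

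(c): *Step 1: localization.* The number of distinct eigenvalues is the rank of the analytic matrix $(\operatorname{tr}A^{i+j})_{0\le i,j<n}$, so it is constant off a finite set. Near any other point, $\lambda$ and $\mathsf E$ in the proof of Lemma 2.1 are analytic. Off a discrete set, the ranks used there are locally constant and $\lambda'\ne0$.

It therefore suffices to work on an interval $J$ as in Lemma 2.1 on which $\lambda$ is $C^1$ and $\operatorname{Re}(e^{i\phi}\lambda')>0$ for some real $\phi$. We rescale so that $J=[0,1]$. Then $\lambda$ is bi-Lipschitz, with upper constant $\ell$, say. By (W2), the image of Lebesgue measure under $\lambda$ has some weak type $C_1$.

*Step 2: a common set of boundedness.* This argument goes back to Saks [15]. Put $S_*f(\theta)=\sup_k\|S_kf(\theta)\|$ and $\mathcal B(f)=\{\theta\in J:S_*f(\theta)<\infty\}$. Let $e=\inf_f|\mathcal B(f)|$. For $t\neq t'$ we have $\mathcal B(f+tg)\cap\mathcal B(f+t'g)=\mathcal B(f)\cap\mathcal B(g)$. Hence
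$$|\mathcal B(f+tg)|=|\mathcal B(f)\cap\mathcal B(g)|\quad\text{for all but countably many }t.\tag{8}$$
For $K,i\in\mathbb N$, the set of $f$ with $|J\cap\{S_*f\le K\}|\ge e+1/i$ is closed by Fatou's lemma. By (8) it has no interior. Thus $|\mathcal B(g)|=e$ for generic $g$, and we must show that $e=0$.

Suppose $e>0$, and let $E=\mathcal B(g)$ have measure $e$. By (8), $S_*f<\infty$ almost everywhere on $E$ for every $f$. Banach's principle [8] then states that
$$\sup_{\|f\|_\infty\le1}|E\cap\{S_*f>K\}|\to0\qquad(K\to\infty).$$
Since $\operatorname{Im}\mathcal R$ is dense, it follows that $S_kf\to f$ almost everywhere on $E$ for every $f$. By (2), $s^k\varphi\to\varphi$ almost everywhere on $E$ for all $\varphi\in C_0(J)$. Moreover, there is $K_0>0$ with
$$\big|E\cap\{\sup_k|s^k\psi|>K_0\}\big|<e/4\qquad\text{for all }\psi\in C_0(J),\ |\psi|\le1.\tag{9}$$

*Step 3.* We claim that there is $a>0$ with the following property. Let $O\subset J$ be closed with $|O|<e/16$, and let $E'\subset E$ have measure at least $e/2$. Then there are $k$ and $\psi\in C_0(J)$ such that
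$$|\psi|\le1,\qquad O\cap\operatorname{supp}\psi=\emptyset,\qquad|O\cup\operatorname{supp}\psi|<e/16,\qquad|E'\cap\{|s^k\psi|>K_0\}|\ge a .$$

Put $D=8r^2C_1\ell/e$ and $K=3rK_0$, and fix $\kappa\ge16r(6+8DK)/e$. Divide $J$ into $L=2^\kappa$ equal intervals $J_p$. Let $\delta=\ell/L$, and let $z_p$ be the value of $\lambda$ at the midpoint of $J_p$. Let $J_p'\subset J_p$ be the concentric interval of relative length $1-e/16$.

Choose compact sets $Y_p\subset J_p'\setminus O$ of total measure at least $1-e/8$. Choose continuous $0\le\varphi_p\le1$, equal to one on $Y_p$ and supported in $\operatorname{int}J_p\setminus O$. Then (3) holds.

Fix $k$ so large that $|s^k\varphi_p-\varphi_p|\le\frac12$ for all $p$ on $E$, apart from a set of measure $e/8$. By (6), condition (4) excludes a further set of total measure at most $e/8$. So the points of $E'$ that lie in some $Y_p$ and are $p$-regular have measure at least $e/8$. By Lemma 3.2, those with $\Lambda_p\le K$ lie in at most $eL/16$ intervals $J_p$. The remaining ones form a set $E''$ with $|E''|\ge e/16$.

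Subdivide all $J_p$ into cells of a common length $\rho$. As $\lambda$ is bi-Lipschitz, we can choose $\rho$, depending only on $\lambda,e,L,r$, such that
$$\Big|\frac{\lambda(\theta')-\lambda_j}{\lambda(\theta)-\lambda_j}-1\Big|\le\frac1{2r}\tag{10}$$
whenever $\theta,\theta'\in J_p'$ lie in the same cell and $\theta_j\notin J_p$. Some cell, contained in $J_p$ say, meets $E''$ in a set $E'''$ of measure at least $\rho e/16$.

Fix $\theta'\in E'''$ and put $\varphi=\sum_{q\ne p}\varphi_q$. The vectors
$$b(\theta)=\Big(\frac{c_j(\theta)\varphi(\theta_j)}{\lambda(\theta')-\lambda_j}\Big)_j,\qquad\theta\in E''',$$
span a subspace of $\ell^1$ of dimension at most $r$. By (10), $\|b(\theta)\|_1\ge\frac23\Lambda_p(\theta)>\frac23K$. Extend the coefficient functionals of an Auerbach basis to unit vectors $y^i\in\ell^\infty$. For every $\theta\in E'''$ one of them satisfies $|\sum_jb_j(\theta)y^i_j|\ge\|b(\theta)\|_1/r$. Using (10) again,
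$$\Big|\sum_js^k_j(\theta)\varphi(\theta_j)y^i_j\Big|\ge\frac{\|b(\theta)\|_1}{2r}>K_0 .$$
A single $i$ serves on a set of measure at least $a:=\rho e/(16r)$. Let $\psi$ take the values $\varphi(\theta_j)y_j^i$ at the moments, with $|\psi|\le1$ and support in sufficiently small neighbourhoods of the moments where $\varphi\ne0$. This proves the claim.

*Step 4.* Apply the claim repeatedly. Each time, $O$ is the union of the previous supports and $E'$ is the part of $E$ not yet used. We obtain finitely many $\psi_i$ with disjoint supports, indices $k_i$, and disjoint sets $E_i\subset E$ of total measure greater than $e/2$, such that $|s^{k_i}\psi_i|>K_0$ on $E_i$.

Let $\psi=\sum\pm\psi_i$ with independent random signs, so that $|\psi|\le1$. At each point of $E_i$ we have $|s^{k_i}\psi|>K_0$ with probability at least $\frac12$. Hence some choice of signs violates (9). $\square$

## 4. Regularization and consensus methods

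We now drop the requirement that the sampled systems be steered exactly. Fix a symmetric positive definite weight $G\in C_{n,n}(\mathbf P)$. For a finite positive Borel measure $\mu$ on $\mathbf P$ put
$$\mathcal R_\mu^*f=\int\mathcal R_\eta^*G(\eta)f(\eta)\,d\mu(\eta),\qquad Xf=\mathcal R\mathcal R_\mu^*f=\int Q(\cdot,\eta)G(\eta)f(\eta)\,d\mu(\eta).\tag{11}$$
The measure encodes the moments, their weights and the size of the penalty. We use the following assumption.

**(H)** There are an open disc $U$, containing an eigenvalue of some $A(\theta)$, and a compact regular embedded $C^3$ arc $\gamma$ with the following property. All eigenvalues of $A(\theta)$ and $-A(\theta)$ in $U$ lie on $\gamma$ and are semisimple, and their spectral projections are bounded uniformly in $\theta\in\mathbf P$.

This clearly holds if $A(\theta)$ is always symmetric or always skew-symmetric, and in particular if $n=1$.

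**Lemma 4.1.** *Assumption (H) holds if $A$ is $C^3$ and, off a finite set $\Theta_0$, is diagonalizable with a constant number of distinct eigenvalues.*

*Proof.* Let $\Sigma$ be the set of all eigenvalues of all $\pm A(\theta)$. Take a disc that meets $\Sigma$ and whose closure avoids the eigenvalues belonging to $\Theta_0$. In this disc $\Sigma$ is covered by finitely many $C^3$ eigenvalue curves, defined on compact intervals and having bounded spectral projections.

The critical values of these curves form a compact set of length zero. The part of $\Sigma$ in the disc contains a nondegenerate continuum. So in a smaller disc meeting $\Sigma$, the set $\Sigma$ is covered by finitely many compact regular embedded arcs. In a minimal such cover, the first arc contains a point of $\Sigma$ that lies on no other arc. Take a small disc $U$ about this point, and replace $(U,\gamma)$ by $(-U,-\gamma)$ if necessary. $\square$

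### 4.1 Projections onto the graph of the Gramian

A stable method will give bounded projections onto the graph $\{(Xh,h)\}$. To rule these out we begin with a Hilbert space lemma. Let $\|\cdot\|_1$ denote the trace norm and $\operatorname{Lim}$ the limit along a fixed free ultrafilter on $\mathbb N$. Put
$$h_{x,\rho}(y)=\rho^{-1/2}(1-|y-x|/\rho)_+^{1/2},\qquad\text{so that}\quad\int h_{x,\rho}^2\,dy=1 .$$

**Lemma 4.2.** *Let $Z_k$ be uniformly bounded self-adjoint operators on Hilbert spaces $\mathcal H_k$, and let $U_k(t)=e^{itZ_k}$. Let $P_k$ be uniformly bounded idempotents, let $\Pi_k$ be the orthogonal projection onto $\operatorname{Im}P_k$, and put $C_k=i(\Pi_kZ_k-Z_k\Pi_k)$. Suppose that*

*(i) for every $\varepsilon>0$ the $C_k$ lie within $\varepsilon$, in trace norm, of operators of uniformly bounded rank;*

*(ii) the operators $\int_{1\le|t|\le\tau}U_k(-t)P_kU_k(t)\,\frac{dt}t$ are bounded uniformly in $k$ and $\tau$.*

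*Then for almost every $x\in\mathbb R$,*
$$\lim_{\rho\to0}\ \operatorname{Lim}\|h_{x,\rho}(Z_k)C_kh_{x,\rho}(Z_k)\|_1=0 .$$

*Proof.* Let $\mathcal H$ be the ultraproduct of the $\mathcal H_k$. It is the space of bounded sequences with inner product $\operatorname{Lim}\langle a_k,b_k\rangle$, modulo null vectors. The given sequences induce operators $Z,U(t),P,\Pi,C$ on $\mathcal H$. They satisfy $P\Pi=\Pi$, $\Pi P=P$ and the bound (ii).

Diagonalize each $C_k$, ordering the eigenvalues by decreasing modulus. By (i) the tails of these expansions are uniformly small in trace norm. Hence
$$C=\sum_jc_j\langle\cdot,v_j\rangle v_j,\qquad\sum_j|c_j|<\infty,\qquad\|v_j\|\le1 .$$
The trace norm of a finite sum of this form depends continuously on the coefficients and the Gram matrix. Therefore $\operatorname{Lim}\|h(Z_k)C_kh(Z_k)\|_1=\|h(Z)Ch(Z)\|_1$ for continuous real $h$.

Since $\Pi Z-Z\Pi$ is of trace class, Pearson's theorem [14, Theorem XI.7] states that the strong limits
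$$\Pi_\pm=\lim_{t\to\pm\infty}U(-t)\Pi U(t)$$
exist on the absolutely continuous subspace $\mathcal H_{ac}$ of $Z$. They commute with $U(t)$, so they map $\mathcal H_{ac}$ into itself. As strong limits of orthogonal projections, they are orthogonal projections of $\mathcal H_{ac}$.

Let $a\in\operatorname{Im}\Pi_+$ and $b\in\ker\Pi_-$. Then $\langle PU(t)a,U(t)b\rangle$ tends to $\langle a,b\rangle$ as $t\to+\infty$, because $P\Pi=\Pi$. It tends to $0$ as $t\to-\infty$, because $\Pi P=P$. Its integral against $dt/t$ over $1\le|t|\le\tau$ is thus $(\langle a,b\rangle+o(1))\log\tau$, and (ii) forces $\langle a,b\rangle=0$. Exchanging the signs, we obtain $\Pi_+=\Pi_-$.

The derivative of $U(-t)\Pi U(t)$ is $U(-t)CU(t)$. Consequently
$$\lim_{\tau\to\infty}\int_{-\tau}^\tau\langle CU(t)a,U(t)b\rangle\,dt=0,\qquad a,b\in\mathcal H_{ac}.\tag{12}$$

Let $E_Z$ be the spectral measure of $Z$, and let $g_{ij}$ be the density of the absolutely continuous part of $\langle E_Z(\cdot)v_i,v_j\rangle$. For almost every $x$, $(g_{ij}(x))$ is the Gram matrix of some vectors $v_j(x)$, and $\sum|c_j|g_{jj}(x)<\infty$.

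Let $\Omega$ be a Borel set on which $g_{ii}$ and $g_{ll}$ are bounded. In (12) take for $a,b$ the absolutely continuous parts of $E_Z(\Omega)v_i$ and $E_Z(\Omega)v_l$. Since $|g_{ij}|^2\le g_{ii}g_{jj}$, Plancherel's theorem applies termwise and gives $\int_\Omega\sum_jc_jg_{ij}g_{jl}\,dx=0$. As $i,l,\Omega$ are arbitrary,
$$\sum_jc_j\langle\cdot,v_j(x)\rangle v_j(x)=0\qquad\text{for almost every }x.\tag{13}$$

Finally, let $h=h_{x,\rho}$, and split $C$ into its first $q$ terms and the rest. By Lebesgue's differentiation theorem, $\langle h(Z)v_i,h(Z)v_j\rangle\to g_{ij}(x)$ as $\rho\to0$, for almost every $x$. By (13), the contribution of the first $q$ terms to $\|h(Z)Ch(Z)\|_1$ has a limit not exceeding $\sum_{j>q}|c_j|g_{jj}(x)$. Differentiating the measure $\sum_{j>q}|c_j|\langle E_Z(\cdot)v_j,v_j\rangle$ gives the same asymptotic bound for the rest. Now let $q\to\infty$. $\square$

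Consider an operator $PF(\theta)=\int P(\theta,d\eta)F(\eta)$ given by a matrix of Borel kernels. Let $p(\theta,d\eta)$ be the sum of the variations of its entries. A sequence of such operators on spaces $L^2(\nu_k)$ is called *dominated* if the positive operators $p_k$ are uniformly bounded on $L^2(\nu_k)$.

**Lemma 4.3.** *Assume (H). There is a finite measure $\nu_0$ on $\mathbf P$ with the following property. Let $X_k$ be given by (11), with arbitrary measures $\mu_k$ and horizons $T_k$. Suppose that*
$$\text{for every }f\in C_n(\mathbf P)\text{ there are }h_k\to0\text{ with }X_kh_k\to f\text{ in }C_n(\mathbf P).\tag{14}$$
*Let $\nu_k\ge\nu_0$ have uniformly bounded mass, and let each $\mu_k$ be bounded by a multiple of $\nu_k$. Then there is no dominated sequence of projections of $L^2(\nu_k;\mathbb C^{2n})$ onto the graphs $\{(X_kh,h)\}$.*

*If $A$ is $C^1$, then $\nu_0$ is bounded by a multiple of Lebesgue measure.*

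*Proof.* *Step 1: a self-adjoint operator.* Choose $J$ and $\lambda$ as in Lemma 2.1 with $\lambda(J)\subset U$. Choose $\theta_0\in\operatorname{int}J$ such that $\lambda(\theta_0)$ is not an endpoint of $\gamma$. Parametrize $\gamma$ by arc length with $\gamma(0)=\lambda(\theta_0)$.

Near this point, $w=\gamma(s)+iy\gamma'(s)$ defines $C^2$ coordinates in which $\gamma$ is given by $y=0$. Let $g,g_0$ be real smooth functions with small supports such that $g(s)=s$ and $g_0(y)=1$ near zero. Put $\chi(w)=(g(s)+iyg'(s))g_0(y)$. Then $\chi\in C_c^2(U)$ is real on $\gamma$ and $\bar\partial\chi$ vanishes on $\gamma$. Hence $|\bar\partial\chi(w)|\le C\operatorname{dist}(w,\gamma)$.

Let $A^\dagger=G^{-1}A^{\mathsf T}G$ and $\mathbf A=\operatorname{diag}(A,-A^\dagger)$. Following the Dyn'kin–Helffer–Sjöstrand calculus, define
$$Y(w)=\tfrac1\pi\bar\partial\chi(w)(\mathbf A-w)^{-1},\qquad Z=\int_{\mathbb C}Y(w)\,d^2w .$$
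By (H), the resolvent is $O(1/\operatorname{dist}(w,\gamma))$ on $\operatorname{supp}\chi$, uniformly in $\theta$. Thus $Y$ is bounded, and it is continuous off $\gamma$ with values in the continuous matrix functions on $\mathbf P$.

By the Cauchy–Pompeiu formula, $Z(\theta)$ acts as $\chi(z)$ on the eigenspace of each eigenvalue $z\in U$ of $\mathbf A(\theta)$. It vanishes on the other generalized eigenspaces. So $Z(\theta)$ is diagonalizable, with real eigenvalues and uniformly bounded spectral projections. The inner products
$$(a,b)_\theta=\lim_{\tau\to\infty}\frac1{2\tau}\int_{-\tau}^\tau\langle e^{itZ(\theta)}a,e^{itZ(\theta)}b\rangle\,dt$$
are Borel in $\theta$ and uniformly equivalent to the Euclidean one. Let $\mathcal H_k$ be $L^2(\nu_k;\mathbb C^{2n})$ with these inner products. Multiplication by $Z$ is a self-adjoint operator $Z_k$ on $\mathcal H_k$, and the two components of $\mathcal H_k$ are orthogonal.

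*Step 2: the measure $\nu_0$.* The function $\zeta=\chi\circ\lambda$ is real and is not constant near $\theta_0$. Choose a compact interval $J'\subset\operatorname{int}J$ such that $I=\zeta(J')$ has nonempty interior. Let $\nu_0$ be the image of Lebesgue measure on $I$ under the Borel map $x\mapsto\min\{\theta\in J':\zeta(\theta)=x\}$. Then $\zeta$ maps $\nu_0$ to Lebesgue measure on $I$.

If $A$ is $C^1$, so is $\lambda=\frac1d\operatorname{tr}(A\mathsf E)$. In that case $\nu_0(\Omega)\le|\zeta(\Omega\cap J')|\le C|\Omega|$.

*Step 3: Lemma 4.2 applies.* Suppose $P_k$ is a dominated sequence of projections onto the graphs. By (1), $N_k=AX_k+X_kA^\dagger$ has rank at most $2m$, and
$$(A-w)^{-1}X_k-X_k(-A^\dagger-w)^{-1}=(A-w)^{-1}N_k(A^\dagger+w)^{-1}.$$
Hence $(I-\Pi_k)Y(w)\Pi_k$ has rank at most $2m$.

Choose a simple function $Y_\varepsilon$, whose nonzero values are values of $Y$, with $\int\|Y-Y_\varepsilon\|_\infty d^2w<\varepsilon$. The operator $\int(I-\Pi_k)Y_\varepsilon\Pi_k\,d^2w$ has rank bounded independently of $k$. The operator $(I-\Pi_k)(Y-Y_\varepsilon)(w)\Pi_k$ has rank at most $4m$, so its integral has trace norm $O(\varepsilon)$. Thus $(I-\Pi_k)Z_k\Pi_k$ has property (i), and so has $C_k$.

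For a constant matrix $M'$, the function $e^{-itZ(\theta)}M'e^{itZ(\eta)}$ is a sum of at most $4n^2$ exponentials $e^{ity}$, $y\in\mathbb R$, with uniformly bounded coefficients. The integrals $\int_{1\le|t|\le\tau}e^{ity}dt/t$ are bounded uniformly in $y$ and $\tau$. So the operator in (ii) is bounded pointwise by a constant multiple of $p_k$. This proves (ii).

*Step 4: a lower bound.* We use a local form of the commutator estimate of Putnam and Kato [9]. By Lemma 2.1 there is a continuous $v$, supported in $J$ and without zeros on $J'$, such that $Av=\lambda v$. Put
$$F_0=(v,0),\qquad\xi_k=\frac{d\nu_0}{d\nu_k}\,\frac{F_0}{(F_0,F_0)_\theta}\ \text{ on }J',\qquad\xi_k=0\ \text{ elsewhere}.$$
We have $ZF_0=\zeta F_0$ and $\nu_0\le\nu_k$. Hence the spectral measure of $\xi_k$ has a density bounded by a constant $D$ independent of $k$. By Plancherel's theorem,
$$\int_{\mathbb R}|\langle U_k(t)\xi_k,b\rangle|^2dt\le2\pi D\|b\|^2\qquad\text{for all }b\in\mathcal H_k.\tag{15}$$

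Let $h=h_{x,\rho}$ be supported in $I$, and put $a_k=h(Z_k)\xi_k$. For fixed $k$, the vectors $U_k(t)a_k$ have second component zero and tend weakly to zero as $t\to\infty$. Moreover, $X_k$ is compact on $L^2(\nu_k)$ and $\|\Pi_k(b,0)\|\le\|X_k^*b\|$. Thus $\Pi_kU_k(t)a_k\to0$. Diagonalizing $h(Z_k)C_kh(Z_k)$ and using (15), we get
$$\|\Pi_ka_k\|^2=-\int_0^\infty\langle C_kU_k(t)a_k,U_k(t)a_k\rangle\,dt\le2\pi D\,\|h(Z_k)C_kh(Z_k)\|_1 .$$

The function $F=(h(\zeta)v,0)$ is continuous, so (14) gives $\|(I-\Pi_k)F\|\to0$. Also $\|a_k\|^2\le D$ and $\langle a_k,F\rangle=\int h(\zeta)^2d\nu_0=1$. Let $\sigma$ be the finite measure defined by $\int\phi\,d\sigma=\operatorname{Lim}\langle\phi(Z_k)F_0,F_0\rangle$ for continuous $\phi$. Then
$$1\le\operatorname{Lim}\|\Pi_ka_k\|^2\|F\|^2\le2\pi D\,\operatorname{Lim}\|h(Z_k)C_kh(Z_k)\|_1\int h^2d\sigma .$$
For almost every $x\in I$ the last integral stays bounded as $\rho\to0$. This contradicts Lemma 4.2. $\square$

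**Lemma 4.4.** *Assume (H) and (14). Then there are no uniformly bounded projections of $C_{2n}(\mathbf P)$ onto the graphs $\{(X_kh,h):h\in C_n(\mathbf P)\}$.*

*Proof.* We use a change of density, cf. [21]. By the Riesz representation theorem, such projections have kernels with $p_k(\theta,\mathbf P)\le K$ for some constant $K$. Write $\nu p=\int p(\theta,\cdot)\,d\nu(\theta)$ and put
$$\nu_k=\sum_{j\ge0}(2K)^{-j}\Big(\nu_0+\frac{\mu_k}{1+\mu_k(\mathbf P)}\Big)p_k^{\,j}.$$
These measures satisfy the assumptions of Lemma 4.3, and $\nu_kp_k\le2K\nu_k$. For $\phi\ge0$, Cauchy–Schwarz gives
$$\int(p_k\phi)^2d\nu_k\le K\int p_k(\phi^2)\,d\nu_k\le2K^2\int\phi^2d\nu_k .$$
So the projections extend to a dominated sequence of projections onto the graphs in $L^2(\nu_k;\mathbb C^{2n})$. This contradicts Lemma 4.3. $\square$

### 4.2 Least-squares methods

We consider three methods.

*Tikhonov regularization* minimizes $\|u\|^2+\int(\mathcal Ru-f)^{\mathsf T}G(\mathcal Ru-f)\,d\mu$. The minimizer satisfies $u=\mathcal R_\mu^*(f-\mathcal Ru)$, so the terminal state is $X(I+X)^{-1}f$.

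The *gradient flow* is
$$\dot z=\mathcal R_\mu^*(f-\mathcal Rz),\qquad z(0)=0,\qquad\text{so that}\quad f-\mathcal Rz(t)=e^{-tX}f.\tag{16}$$

For *spectral filters*, let $\mu$ be Lebesgue measure. Let $(\sigma_j,u_j,e_j)$ be the singular system of $\mathcal R$ as a map into $L^2_n(\mathbf P)$ with weight $G$. The inputs are
$$u^{(k)}=\sum_j\frac{\psi_k(\sigma_j^2)}{\sigma_j}\langle f,e_j\rangle u_j,\qquad\text{where}\quad\Big|\psi_k(x)-\frac x{x+\alpha_k}\Big|\le C\min\Big\{\frac x{\alpha_k},\frac{\alpha_k}x\Big\}.\tag{17}$$
Here the $\psi_k$ are real, $0<\alpha_k\to0$, and $C$ is independent of $k$. This includes the truncated singular value decomposition, $\psi_k=1_{[\alpha_k,\infty)}$, and the flow (16) stopped at time $1/\alpha_k$.

**Theorem 4.1.** *Let $(A,B)$ be uniformly ensemble controllable and satisfy (H).*

*(a) For all measures $\mu_k$ and horizons $T_k$, the targets $f$ for which the terminal states of Tikhonov regularization converge uniformly to $f$ form a meagre set.*

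*(b) Let $T$ be fixed, and let $z_k$ be the flows (16) for arbitrary measures $\mu_k$. Let $t_k>0$ be stopping times such that $\mathcal Rz_k(t_k)\to f$ uniformly for every $f\in\operatorname{Im}\mathcal R$. Then for generic $f$,*
$$\sup_k\max_{0\le t\le t_k}\|\mathcal Rz_k(t)-f\|_\infty=\infty .$$

*(c) Let $T$ be fixed and let $A$ be $C^1$. For every sequence of filters (17), a generic $f$ satisfies $\sup_k\|\mathcal Ru^{(k)}-f\|_\infty=\infty$.*

*Proof.* (a): Otherwise, by (BS), the operators $S_k=X_k(I+X_k)^{-1}$ are uniformly bounded and converge strongly to $I$. Then $h_k=(I-S_k)f$ satisfies (14). Moreover,
$$(f,g)\mapsto\big(S_k(f+g),(I-S_k)(f+g)\big)\tag{18}$$
is a projection onto the graph of $X_k$. This contradicts Lemma 4.4.

(b): Replacing $\mu_k$ by $t_k\mu_k$, we may assume $t_k=1$. If the assertion fails, then $\|e^{-sX_k}\|$ is bounded uniformly in $k$ and $s\in[0,1]$. Put
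$$\Phi_k=\int_0^1(1-s)e^{-sX_k}ds,\qquad\Psi_k=\int_0^1e^{-sX_k}ds .$$
Then $X_k\Phi_k=I-\Psi_k$ and $X_k\Psi_k=I-e^{-X_k}$. Hence $(f,g)\mapsto(X_kh,h)$, with $h=\Phi_kf+\Psi_kg$, defines uniformly bounded projections onto the graphs.

By Lemma 4.4 it remains to verify (14), and it suffices to do so on a dense set. Let $f=\mathcal Ru$ with $u\perp\ker\mathcal R$, and put $K_k=\mathcal R_{\mu_k}^*\mathcal R\ge0$. Then $e^{-sX_k}f=\mathcal Re^{-sK_k}u$.

The vectors $e^{-K_k}u$ are bounded and orthogonal to $\ker\mathcal R$, and their images under $\mathcal R$ tend to zero. So they tend weakly to zero, and $\langle e^{-K_k}u,u\rangle\to0$. By the spectral theorem, $e^{-sK_k}u\to0$ for every $s>0$. Hence $h_k=\Phi_kf\to0$ and $X_kh_k=f-\Psi_kf\to f$.

(c): We first show that the singular values are lacunary; compare [1] for related bounds. Divide $[0,T]$ into $l$ equal intervals. If $u$ has mean zero on each of them, its primitive $v(s)=\int_0^su$ satisfies $\|v\|\le(T/l)\|u\|$. Integration by parts gives $\mathcal Ru=A\mathcal Rv$.

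Such $u$ form a subspace of dimension at least $j$ in $\operatorname{span}\{u_1,\dots,u_{j+ml}\}$. On the primitives of this subspace,
$$\|\mathcal Rv\|\ge\frac{l\,\sigma_{j+ml}}{T\|A\|}\|v\|,$$
where $\|A\|$ is the norm on the weighted space $L^2_n(\mathbf P)$. Taking $l\ge2T\|A\|$, the min-max principle gives $\sigma_{j+ml}\le\sigma_j/2$ for all $j$. By (17), the Hilbert–Schmidt norms of $\psi_k(X)-X(X+\alpha_k)^{-1}$ are therefore uniformly bounded.

Suppose the assertion fails. Then the operators $\psi_k(X):f\mapsto\mathcal Ru^{(k)}$ are uniformly bounded on $C_n(\mathbf P)$. As $\psi_k(x)/x$ is bounded, their kernels have the form $\mathsf K_k(\theta,\eta)G(\eta)$, with $\mathsf K_k$ continuous and $\mathsf K_k(\theta,\eta)^{\mathsf T}=\mathsf K_k(\eta,\theta)$. By Schur's test they form a dominated sequence on $L^2$.

Taking absolute values of a kernel preserves its Hilbert–Schmidt norm. Hence the operators $S_k=X(X+\alpha_k)^{-1}$ are dominated too. So are the projections (18) onto the graphs of $X_k=X/\alpha_k$.

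Finally, $\mathcal R_\mu^*C_n(\mathbf P)$ is dense in $(\ker\mathcal R)^\perp$, so $XC_n(\mathbf P)$ is dense in $C_n(\mathbf P)$. For $f=Xg$ the choice $h_k=\alpha_kg$ gives (14). This contradicts Lemma 4.3, with $\nu_k$ a fixed multiple of Lebesgue measure. $\square$

The mean value in the averaging method of [17] obeys the differential equation in (16) with $G(\theta)=Q(\theta,\theta)^{-1}$ and $\mu=\sum_{\theta\in\Theta}\delta_\theta$. For these data the hypothesis of (b) holds whenever $\Delta(\Theta_k)\to0$ and $t_k\to\infty$. Indeed, for reachable targets the errors are equicontinuous and of size $O(t_k^{-1/2})$ on $\Theta_k$. The initial value used in [17] has norm $O(\|f\|_\infty)$ and changes the error by a uniformly bounded term. Thus, under (H), the conclusion of (b) applies to that method.

We do not know whether (H) can be removed. For discrete measures, part (b) concerns the error up to the stopping time and makes no claim about the error at that time. Moments or weights that depend on the target are not covered by Theorems 3.1 and 4.1.

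### 4.3 Averaging with a dead zone

We finish by showing that sampling itself is not the obstacle. The argument is the standard one for convex feasibility problems; see [12] for this point of view in ensemble control.

Let $W(\theta)=Q(\theta,\theta)$ and $|y|_\theta^2=y^{\mathsf T}W(\theta)^{-1}y$. For a target $f$ and $\varepsilon>0$ put
$$M_\theta=\{u:|\mathcal R_\theta u-f(\theta)|_\theta\le\varepsilon\}.$$
The operator $W(\theta)^{-1/2}\mathcal R_\theta$ is a coisometry. With $y=\mathcal R_\theta u-f(\theta)$, the projection onto $M_\theta$ is therefore
$$P_\theta u=u-(1-\varepsilon/|y|_\theta)_+\,\mathcal R_\theta^*W(\theta)^{-1}y,\qquad\|u-P_\theta u\|=(|y|_\theta-\varepsilon)_+ .$$
Consider the flow
$$\dot z=\sum_{\theta\in\Theta}(P_\theta z-z),\qquad z(0)=0.\tag{19}$$
For $\varepsilon=0$ this is the differential equation of the averaging method. For $\varepsilon>0$, uniform ensemble controllability shows that $\bigcap_{\theta\in\mathbf P}M_\theta$ is nonempty. Let $u_*$ be its element of least norm. Let $\omega_f$ and $\omega_{\mathcal R}$ be the moduli of continuity of $f$ and of $\theta\mapsto\mathcal R_\theta$, and put $w=\max_\theta\|W(\theta)\|^{1/2}$.

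**Theorem 4.2.** *Let $(A,B)$ be uniformly ensemble controllable, $f\in C_n(\mathbf P)$ and $\varepsilon>0$. For every nonempty finite $\Theta\subset\mathbf P$ and every $t>0$, the solution of (19) satisfies $\|z(t)\|\le2\|u_*\|$ and*
$$\|\mathcal Rz(t)-f\|_\infty\le w\Big(\varepsilon+\frac{\|u_*\|}{\sqrt{2t}}\Big)+\omega_f(\Delta(\Theta))+2\|u_*\|\,\omega_{\mathcal R}(\Delta(\Theta)).$$
*In particular, the error is at most $2w\varepsilon$ for all sufficiently dense moments and all sufficiently large times.*

*Proof.* Equation (19) is the gradient flow of $\mathcal V(z)=\frac12\sum_{\theta\in\Theta}\|z-P_\theta z\|^2$, and its right-hand side is globally Lipschitz. Since $u_*\in M_\theta$, we have $\langle z-P_\theta z,z-u_*\rangle\ge\|z-P_\theta z\|^2$. Hence
$$\frac d{dt}\|z-u_*\|^2\le-4\mathcal V(z).$$
This gives $\|z(t)\|\le2\|u_*\|$. As $\mathcal V(z(t))$ is nonincreasing, it also gives $4t\,\mathcal V(z(t))\le\|u_*\|^2$. Therefore
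$$|\mathcal R_\theta z(t)-f(\theta)|_\theta\le\varepsilon+\|u_*\|/\sqrt{2t}\qquad\text{for all }\theta\in\Theta .$$
Comparing an arbitrary parameter with its nearest moment completes the proof. $\square$
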